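# Analysis of Buffer Starvation in a GI/G/1 Playout Queue: A Uniform Approximation under Finite Third Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of starvations when a file of $N$ packets is played with a prefetching threshold. Xu et al. expressed its distribution as a matrix product for the M/M/1 and M/D/1 queues, and gave a recursion for ON/OFF traffic. We allow general renewal arrivals and independent, identically distributed (i.i.d.) playback times, assuming finite third moments and a non-degeneracy condition. We prove that the probability of at least $j$ starvations equals a sum of two Gaussian terms, up to an error $C/\sqrt N$. The constant does not depend on $j$ or on the threshold, and it stays bounded as the traffic intensity crosses 1. The order of the error is sharp for this formula. For Poisson arrivals we also reduce the exact distribution to one ballot sum, and for the M/M/1 queue to two binomial tails.

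**Index Terms:** starvation, prefetching, Ballot theorem, Berry–Esseen bound.

## I. Introduction

A media player starves when the next packet has not arrived by the time it is needed. The player then stops, collects $x$ packets, and resumes. The number $K$ of starvations during a file of $N$ packets is a basic measure of streaming quality.

Xu, Altman, El-Azouzi, Haddad, Elayoubi and Jimenez [1] found $P(K\ge1)$ for the M/M/1 queue by the Ballot theorem (their Theorem 1). They wrote $P(K=j)$ as a product of two vectors and $j-1$ matrices of order $N$, and treated the M/D/1 queue in the same way. For ON/OFF arrivals they gave a recursion of complexity $O(N^3)$, but no explicit formula.

Our goal is a formula for the whole distribution of $K$ that does not need Poisson arrivals. The difficulty is that $K$ has three regimes. It is of order $N$ when the traffic intensity $\rho$ is below 1, of order $\sqrt N$ when $\rho=1$, and of order 1 when $\rho>1$. A streaming service typically operates near $\rho=1$, with a threshold that may grow with $N$. The error bound should therefore be uniform in $\rho$ and $x$.

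The results are the following.

- For Poisson arrivals and any i.i.d. playback times, $P(K\ge j)$ is exactly the starvation probability with threshold $jx$. For the M/M/1 queue, the whole distribution is obtained in $O(N)$ operations (Theorem 1).
- The main result (Theorem 2) covers the GI/G/1 queue under the moment and non-degeneracy condition (H) below. It gives $P(K\ge j)$ with error at most $C/\sqrt N$ for all $N$, $x$ and $j$. The formula uses two parameters of a single playback run.
- The error is of exact order $N^{-1/2}$ already for the M/M/1 queue (Proposition 1).
- For ON/OFF traffic, we give the generating function that determines the two parameters.

Section II discusses earlier work. Section III contains the model and the exact formulas. Section IV proves the main result, Section V applies it to ON/OFF traffic, and Section VI concludes. Three lemmas are proved in the Appendix.

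## II. Related Work

Luan et al. [2] approximate a G/G/1 playout buffer by a diffusion built from two moments, and validate it by simulation. ParandehGheibi et al. [3] and Combes et al. [4] bound the probability of a first starvation. Repeated starvations are analyzed in [5]–[7] for Markovian channel, flow and fluid models. We know of no earlier uniform error bound for the distribution of $K$ with general arrivals and playback.

A first starvation is a level crossing of a random walk. Berry–Esseen bounds for one crossing are due to Rogozin [8] for a fixed positive drift and to Nagaev [9] for zero drift. Nagaev's theorem on Lipschitz boundaries [10] allows a drift $m$, but then gives an error $O(|m|+N^{-1/2})$. Malinovskii [12] proves an inverse Gaussian approximation for the crossing of one high level $u$, with error $O(\ln u/u)$, assuming bounded densities. Denisov, Tarasov and Wachtel [13], [14] obtain finer estimates than ours for one crossing at zero drift. When $x=1$, $K$ counts ladder epochs, for which Chaumont and Doney [15] prove an invariance principle. Theorem 2 treats any number of crossings, uniformly in the drift and the level.

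Several of our tools come from this literature. Correcting a level by the mean overshoot goes back to Siegmund [11]. Section IV-D starts from an approximate reflection principle, as does [13]. Theorem 1 is a short consequence of classical facts on busy periods [16].

## III. Exact Starvation Analysis Using the Ballot Theorem

### A. System Description

The inter-arrival times and the playback times are two independent i.i.d. sequences of nonnegative random variables, distributed as $A$ and $B$. We set
$$\rho=EB/EA,\qquad m=EA-EB,\qquad \sigma^2=\operatorname{Var}A+\operatorname{Var}B .$$
The buffer is unlimited. Playback starts, or resumes after a starvation, once $x\ge1$ packets are stored or the file has fully arrived. A packet that arrives exactly when it is needed causes no starvation. As in [1], the empty buffer after packet $N$ is not counted.

### B. A Run Level Model

A *run* is a period of uninterrupted playback in an endless stream. Measure time from the start of a run. Its packet $x+n$ arrives after $n$ inter-arrival times, and is needed after $x+n-1$ playback times.

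Let $Y$ be the sum of the first $x-1$ playback times. Let $W_n=X_1+\dots+X_n$ be an independent random walk whose steps are distributed as $X=A-B$. The number of packets played in the run is then
$$L=x-1+\tau,\qquad \tau=\inf\{n\ge1:W_n>Y\}.\tag{1}$$
On $\{\tau<\infty\}$, the overshoot $R=W_\tau-Y$ is the lateness of the missing packet.

The next run depends only on inter-arrival and playback times not yet examined. Hence, if $T_j$ is the sum of $j$ independent copies of $L$,
$$P(K\ge j)=P(T_j<N).\tag{2}$$

### C. Poisson Arrivals

**Theorem 1.** *Let the arrivals be Poisson with rate $\lambda$, let $j\ge1$, and put $u=jx$. Let $\Sigma_k$ be a sum of $k$ playback times. Then*
$$P(K\ge j)=\sum_{k=u}^{N-1}\frac uk\,E\Big[e^{-\lambda\Sigma_k}\frac{(\lambda\Sigma_k)^{k-u}}{(k-u)!}\Big].\tag{3}$$
*If $B$ is exponential and $u<N$, then with $p=1-q=\rho/(1+\rho)$ and $n=2N-1-u$,*
$$P(K\ge j)=P\{\mathrm{Bin}(n,q)\ge N\}+\rho^{-u}P\{\mathrm{Bin}(n,p)\ge N\}.\tag{4}$$

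**Proof:** During a run, the queue length at departures is a random walk that falls by at most one per step. Its passage time from $jx$ to 0 is a sum of $j$ independent passage times from $x$ to 0, so it is distributed as $T_j$. By the Takács Ballot theorem [16], this time equals $k$ with probability $u/k$ times the probability of $k-u$ arrivals during $k$ services. This proves (3).

For exponential $B$, consider instead the walk that starts at $u$ and moves up with probability $p$ and down with probability $q$. The event $T_j<N$ means that it hits 0 within $n-1$ steps. By parity, this is the same as hitting 0 within $n$ steps, and the position after $n$ steps is not 0.

The paths that end below 0 have at least $N$ down-steps, which gives the first term of (4). For a path that hits 0 and ends above it, reflect the part before the first hit. This is a bijection onto the paths from $-u$ with at least $N$ up-steps. It multiplies probabilities by $\rho^u$, which gives the second term. ∎

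Since $P\{\mathrm{Bin}(n,q)\ge N\}=\sum_{i=N}^n\binom{i-1}{N-1}q^Np^{i-N}$, two running sums give (4) for all $x$ and $j$ in $O(N)$ arithmetic operations. In [1], the cost is $O(N^2)$ for a single threshold. As $N\to\infty$, (4) tends to the gambler's ruin value $\min(1,\rho^{-jx})$. Equation (8) of [1] is a Gaussian approximation of this value for $j=1$.

## IV. Starvation Analysis for General Arrivals and Playback

### A. Main Result

We assume that $0<\sigma<\infty$ and that, for some constant $C_0$,
$$EA^3+EB^3\le C_0\sigma^3,\qquad \min(EA,EB)\ge\sigma/C_0,\qquad P(A\le B)\ge1/C_0.\tag{H}$$
Any pair of laws with finite third moments, positive means, $\sigma>0$ and $P(A\le B)>0$ satisfies (H). Moreover, one $C_0$ serves for all the pairs $(A,aB)$ with $1\le a\le a_{\max}$, and so for a whole interval of traffic intensities. No density is required.

Put
$$r=E[R;\tau<\infty],\qquad h_1=(x-1)EA+r,\qquad p_\infty=P(L<\infty).$$
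For $\rho\le1$, $h_1$ is the mean rebuffering delay. Define $h$ and $\nu\ge0$ as follows.

| Regime | $h$ | $\nu^2$ |
|---|---|---|
| $\rho<1$ | $h_1$ | $m^2\operatorname{Var}L/EL$ |
| $\rho=1$ | $h_1$ | $\sigma^2$ |
| $\rho>1$ | $\sigma^2\ln(p_\infty)/(2m)$ | $\sigma^2$ |

These parameters do not depend on $N$ or $j$. If $p_\infty=0$ then $K=0$, and we exclude this trivial case. With $\Phi$ the standard normal distribution function, let
$$F(t,u)=\Phi\Big(\frac{mt-u}{\nu\sqrt t}\Big)+e^{2mu/\nu^2}\,\Phi\Big(\frac{-mt-u}{\nu\sqrt t}\Big).\tag{5}$$
This is the probability that a Brownian motion with drift $m$ and variance $\nu^2$ reaches $u$ by time $t$.

**Theorem 2.** *Under (H), there is a constant $C$ depending only on $C_0$ such that, for all integers $N,x,j\ge1$,*
$$\big|P(K\ge j)-F(N,jh)\big|\le \frac{C}{\sqrt N}.\tag{6}$$

Thus $K$ is close in distribution to the integer part of a Brownian maximum divided by $h$. The proof occupies Sections IV-B to IV-D. We first show that the order in (6) is attained.

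**Proposition 1.** *For the M/M/1 queue with $\rho=1$, $x=1$ and $j=\lfloor\sqrt N\rfloor$, the left side of (6) is at least $c/\sqrt N$ for some $c>0$ and all large $N$.*

**Proof:** Take $EA=EB=1$, so that $h=1$, $\nu^2=2$ and $F(N,j)=2\Phi(-j/\sqrt{2N})$. The continuity-corrected normal approximation of $\mathrm{Bin}(n,1/2)$ has error $O(1/n)$ [17, Ch. VI]. So (4) equals $2\Phi(-j/\sqrt{2N-1-j})+O(1/N)$. Both arguments of $\Phi$ tend to $-1/\sqrt2$, and they differ by $(1+o(1))/(4\sqrt{2N})$. ∎

### B. Estimates for a Single Run

Choose the unit of time so that $\sigma=1$. From now on $c$, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $C_0$. In particular $|m|\lesssim1$. For $t\ge1$, write
$$m^\pm=\max(\pm m,0),\qquad \varepsilon=|m|+t^{-1/2},\qquad \bar x=\frac{x}{1+m^-x},$$
and let
$$b_k=m^+k^{-1/2}+k^{-1},\qquad \eta_k=(1+k)^{-1/2}(1+m^2k)^{-3/2}.$$

We use two classical bounds [17, Ch. V]. For independent summands with total variance $V$, the normal approximation has error at most $CV^{-3/2}$ times the sum of the third absolute central moments. For the walk $W$,
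$$|P(W_k\le mk+z\sqrt k)-\Phi(z)|\lesssim k^{-1/2}(1+|z|)^{-3}.$$
It follows that, for all real $z$ and all $a\ge0$,
$$P(W_k\in[z,z+a])\lesssim\frac{1+a}{\sqrt{1+k}},\qquad P(|W_k|\le1)+|P(W_k\ge0)-\Phi(m\sqrt k)|\lesssim\eta_k.\tag{7}$$
Restarting the walk at its first visit to $[z,z+1]$ gives
$$\sum_{k\le t}P(W_k\in[z,z+1])\lesssim\sum_{k\le t}\eta_k\lesssim1/\varepsilon.\tag{8}$$

**Lemma 1.** *There is a nonincreasing function $\chi$ with $\sum_{v=0}^\infty\chi(v)\lesssim1$ such that, for $k\ge1$ and $v\ge0$,*
$$P(\tau<\infty,R>v)\lesssim\chi(v),\qquad P(\tau=k,R>v)\lesssim b_k\,\chi(v).\tag{9}$$
*Moreover, with $c_1=1/(8C_0)$,*
$$P(\tau\le k)\lesssim k^{3/2}/x^3\qquad\text{whenever }m^+k\le c_1x.\tag{10}$$

**Lemma 2.** *We have $r\lesssim1$, $h\gtrsim\bar x$, $\nu\asymp1$ and $|\nu^2-1|\lesssim|m|$. If $m>0$, then $h=mEL\asymp x$ and*
$$(\nu^2-1)EL=\gamma-(x-1)\operatorname{Var}A,\qquad\text{where }|\gamma|\lesssim\min(x,\sqrt{EL}).\tag{11}$$

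For $\Re s>0$, define
$$\kappa=\sqrt{m^2+2s},\qquad \theta=\kappa-m,\qquad \vartheta=\big(\sqrt{m^2+2\nu^2s}-m\big)/\nu^2,$$
$$f(s)=E[e^{-sL};L<\infty],\qquad g(s)=e^{-h\vartheta}.$$
Then $g^j$ is the Laplace–Stieltjes transform of $F(\cdot,jh)$, and $f(0)=g(0)$. From $s=m\theta+\theta^2/2$ we get
$$\Re\kappa\asymp|\kappa|\asymp|m|+\sqrt{|s|},\qquad \frac{|s|}{|\kappa|}\le|\theta|\le2|\kappa|,\qquad \Re\theta\,\Re\kappa=\Re s+\frac{|\theta|^2}2.\tag{12}$$
Also $\Re\theta\ge2m^-$, and $|\theta|\asymp|s|/|\kappa|$ unless $m<0$ and $|s|\le m^2$. Since $\nu\asymp1$, the corresponding identities for $\vartheta$ give $|\vartheta|\asymp|\theta|$ and $\Re\vartheta\asymp\Re\theta$.

We call $s$ *inner* if $m>0$ and $|s|\le m^2$, and *outer* otherwise. For inner $s$ we have $|\theta|\le m$ and $|\theta|^2/m\lesssim\Re\theta$. For outer $s$ we have $\Re\theta\asymp|\theta|\asymp|\kappa|$.

The next lemma is the key estimate.

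**Lemma 3.** *For $s=1/t+i\omega$ with $t\ge1$ and $\omega$ real,*
$$|f'|\lesssim\bar x/\varepsilon,\qquad |f'-g'|\lesssim\bar x|\theta|/\varepsilon,\tag{13}$$
$$|f-g|\lesssim\frac{|s|}{|\kappa|}\,\zeta,\qquad\text{where }\zeta=\min(1,\bar x\,\Re\theta).\tag{14}$$
*If $m<0$ and $I$ is the interval with endpoints $h$ and $h_1$, then*
$$\int_I(1+|m|v)\,e^{-2|m|v}\,dv\lesssim|m|\bar x\le1.\tag{15}$$

Let $\Delta(t)=P(T_j\le t)-F(t,jh)$. Its Laplace–Stieltjes transform is $\hat\Delta=f^j-g^j$. We shall prove that
$$|\Delta(t)|\lesssim t^{-1/2}.\tag{16}$$
Letting $t\uparrow N$ and using (2) then gives Theorem 2. Since $|\Delta|\le1$, we may assume that $t$ exceeds a large constant.

### C. Four or More Starvations

Let $j\ge4$, $s=1/t+i\omega$ and $\Lambda=\max(|f|,|g|)$. Lemma 2 gives $|g|\le e^{-c\bar x\Re\theta}$, and (14) gives $|f-g|\lesssim\sqrt{|s|}\,\zeta$. So there is a constant $s_1\in(0,1)$ such that $\Lambda\le e^{-c\zeta}$ for $|s|\le s_1$.

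We have $|f^j-g^j|\le j|f-g|\Lambda^{j-1}$ and $\hat\Delta'=jg^{j-1}(f'-g')+jf'(f^{j-1}-g^{j-1})$. For $|s|\le s_1$, Lemma 3 therefore yields
$$|\hat\Delta|\lesssim\sqrt{|s|},\qquad |\hat\Delta'|\lesssim\varepsilon^{-1}j\bar x|\theta|\,\Lambda^2e^{-cj\zeta}.$$

*Step 1: an integral bound.* We claim that
$$\int_{|s|\le s_1}\Big(\frac{|\hat\Delta|}{|s|^2}+\frac{|\hat\Delta'|}{|s|}\Big)d\omega\lesssim\sqrt t.\tag{17}$$
The first term is controlled by $\int_{\mathbb R}|s|^{-3/2}d\omega\asymp\sqrt t$. It remains to show that
$$\Psi=j\bar x|\theta||s|^{-1}\Lambda^2e^{-cj\zeta}$$
has integral $O(\varepsilon\sqrt t)$.

Where $m<0$ and $|s|\le m^2$, we have $\bar x|\theta|\lesssim\zeta$. Hence $\Psi\lesssim1/|s|\le|m||s|^{-3/2}$, which suffices.

Elsewhere $|\theta|/|s|\asymp1/|\kappa|$. If $\zeta=1$, then $|\kappa|\gtrsim|m|+1/x$ and $je^{-cj\zeta}\lesssim1$. Separating the cases $\zeta<1$ and $\zeta=1$, we obtain
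$$\Psi\lesssim\Psi_{j\bar x}+\Psi_{\bar x}+\frac{x|f|^2}{|m|+1/x},\qquad\text{where }\Psi_u=\frac u{|\kappa|}e^{-cu\Re\theta}.$$
For $|s|>m^2$ we have $\Psi_u\lesssim u|\omega|^{-1/2}e^{-cu\sqrt{|\omega|}}$, whose integral is $O(1)$. For inner $s$, (12) gives
$$\Psi_u\lesssim\frac1{|\kappa|\Re\theta}\lesssim\frac1{1/t+\omega^2/m^2},$$
whose integral is $\pi m\sqrt t$.

For the last term, apply (10) for $k\le\min(x^2,c_1x/m^+)$ and the trivial bound for larger $k$. This gives
$$E[1/\tau]\le\sum_kk^{-2}P(\tau\le k)\lesssim(m^++1/x)/x.$$
By Parseval's identity and (9),
$$\int_{-\pi}^{\pi}|f|^2d\omega\lesssim\sum_ke^{-2k/t}\,b_k\,P(\tau=k)\lesssim(1+m^+\sqrt t)\,E[1/\tau]\lesssim\varepsilon\sqrt t\;\frac{|m|+1/x}{x}.$$
This proves (17).

*Step 2: smoothing.* Put $a=s_1/2$ and assume $t\ge1/a$. Let $k_1$ be a real Schwartz function of integral 1 whose Fourier transform $\hat k_1$ is supported in $[-a,a]$. Let $k_2$ have Fourier transform $\hat k_2(\omega)=((1-|\omega|/a)^+)^2$, so that
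$$k_2(v)=\frac2{\pi av^2}\Big(1-\frac{\sin av}{av}\Big)\asymp\frac1{1+v^2}.$$
Define $\varphi_1(v)=\int_{-\infty}^ve^{w/t}k_1(w)\,dw$ and $\varphi_2(v)=e^{v/t}k_2(v)$. With $\Xi_1=\hat k_1/s$ and $\Xi_2=\hat k_2$,
$$\int\varphi_l(t-v)\,\Delta(dv)=\frac1{2\pi}\int e^{1+i\omega t}\,\Xi_l\,\hat\Delta\,d\omega,\qquad l=1,2.$$
Integrating by parts in $\omega$ and using (17) shows that both integrals are $O(t^{-1/2})$.

The rapid decay of $k_1$ gives $|\mathbf 1_{v\ge0}-\varphi_1(v)|\lesssim\varphi_2(v)+1/t$ for $v\le t$. Therefore
$$|\Delta(t)|\lesssim t^{-1/2}+\int\varphi_2(t-v)\,F(dv,jh).$$
The density of $F(\cdot,u)$ is
$$\frac{u}{\nu\sqrt{2\pi v^3}}\,e^{-(u-mv)^2/(2\nu^2v)}\lesssim\frac1v+\frac{|m|}{\sqrt v}.$$
So the range $v\ge t/2$ contributes $O(t^{-1/2})$ to the last integral, and the range $v<t/2$ contributes $O(t^{-2})$. This proves (16) for $j\ge4$.

### D. One, Two or Three Starvations

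For $j\le3$ the factor $\Lambda^2$ is not available, and we use reflection. Let
$$J(t)=\int_{[0,t]}\Phi\big(m\sqrt{t-v}/\nu\big)\,\Delta(dv).$$
By the strong Markov property of Brownian motion,
$$J(t)=E\big[\Phi(m\sqrt{t-T_j}/\nu);\,T_j\le t\big]-\Phi\Big(\frac{mt-jh}{\nu\sqrt t}\Big).\tag{18}$$
We first prove that $|J(t)|\lesssim t^{-1/2}$ for all $t>0$, and then recover $\Delta$ from $J$. Again only large $t$ matters.

For $m<0$ we have $(|m|t+jv)^2/(2t)\ge2|m|v$. By (15), replacing $h$ by $h_1$ in (18) thus costs $O(t^{-1/2})$. Make this replacement, and put
$$\xi=mt-jh_1,\qquad n=\lfloor t\rfloor-j(x-1).$$
Suppose that $n\le c_2x$, where $c_2$ is a small constant. Then $t\lesssim x$ and $\xi\le-cx$, while (10) gives $P(T_j\le t)\lesssim x^{-3/2}$. Both terms of (18) are then $O(t^{-1/2})$. We may therefore assume that $n>c_2x$, so that $n\asymp t$ and $b_n/\varepsilon\lesssim t^{-1/2}$.

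*Step 1: reflection.* Realize the $j$ runs on one walk $W$, with independent levels $Y_1,\dots,Y_j$. Let $S_0=0$, and let $S_i$ be the first $k>S_{i-1}$ with $W_k-W_{S_{i-1}}>Y_i$. Call the overshoots $R_i$. Then $T_j=j(x-1)+S_j$. If $S_i=k$, one of the first $i$ passages lasts at least $k/3$ steps. So (9) implies
$$P(S_i=k,\,R_i>v)\lesssim b_k\chi(v).\tag{19}$$

Let $\mathcal A=\{S_j\le n,\ W_n\ge W_{S_j}\}$. By (7) and Lemma 2,
$$|P(W_l\ge0)-\Phi(m\sqrt v/\nu)|\lesssim\eta_l\qquad\text{for }l\le v\le l+1.$$
The expectation in (18) thus differs from $P(\mathcal A)$ by at most $C\sum_{l\le n}P(S_j=n-l)\,\eta_l$. Splitting the sum at $l=n/2$ and using (8) and (19) bounds it by $C(n^{-1/2}+b_n/\varepsilon)\lesssim t^{-1/2}$.

Put $H_i=W_{S_i}+Y_{i+1}+\dots+Y_j$, so that $H_i=H_{i-1}+R_i$ and $\mathcal A\subset\{W_n>H_0\}$. If $S_{i-1}\le n$ and $W_n>H_{i-1}$, then $S_i\le n$. Hence on $\{W_n>H_0\}\setminus\mathcal A$ there is an $i\le j$ such that
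$$S_i\le n\qquad\text{and}\qquad 0\le H_i-W_n<R_i.$$
Condition on $z=Y_{i+1}+\dots+Y_j$, and decompose this event according to $l=n-S_i$. By (7), the values $l>n/2$ contribute $O((1+r)/\sqrt n)$. By (19) and (8), the other values contribute at most
$$Cb_n\sum_{v=0}^\infty\chi(v)\sum_{l\le n}P(z-W_l\in[v,v+1])\lesssim b_n/\varepsilon.$$
So the expectation in (18) equals $P(W_n>H_0)+O(t^{-1/2})$.

*Step 2: normal approximation.* The variable $W_n-H_0$ is a sum of $\lfloor t\rfloor$ independent terms. Its mean is $\xi+O(1)$, and its variance is
$$V=\lfloor t\rfloor-j(x-1)\operatorname{Var}A\in[n,t].$$
Thus $P(W_n>H_0)=\Phi(\xi/\sqrt V)+O(t^{-1/2})$.

We claim that $|V-\nu^2t|\lesssim|\xi|+\sqrt t$. For $m\le0$, this holds because $\nu=1$ and $x-1\lesssim|\xi|$. For $m>0$ we have $t/EL=j+\xi/h$, so (11) gives
$$\nu^2t-V=\gamma\,t/EL-(x-1)\operatorname{Var}A\cdot\xi/h+O(1).$$
The second term is $O(|\xi|)$. The first is $O(\sqrt t)$ if $t\le EL$. If $t>EL$, its modulus is at most $|\gamma|(j+|\xi|/h)\lesssim\sqrt t+|\xi|$. This proves the claim, and so
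$$\Big|\Phi\Big(\frac\xi{\sqrt V}\Big)-\Phi\Big(\frac\xi{\nu\sqrt t}\Big)\Big|\lesssim\frac{|\xi|+\sqrt t}{t}\,e^{-c\xi^2/t}\lesssim t^{-1/2}.$$
We have shown that $|J(t)|\lesssim t^{-1/2}$.

*Step 3: inversion.* If $m=0$, then $\Delta=2J$ and we are done. Otherwise put $\bar m=m/\nu$. The Laplace–Stieltjes transform of $J$ is $\frac12\big(1+\bar m/\sqrt{\bar m^2+2s}\big)\hat\Delta$. The function
$$\varpi(v)=|\bar m|\int_v^\infty(2\pi w^3)^{-1/2}e^{-\bar m^2w/2}\,dw$$
is a decreasing probability density, with Laplace transform $2|\bar m|/(|\bar m|+\sqrt{\bar m^2+2s})$. In particular $\varpi(v)\le1/v$. Splitting the convolution at $t/2$ gives $|\varpi*J(t)|\lesssim t^{-1/2}$.

For $m>0$, comparing transforms gives $\Delta=2J-\varpi*J$, and (16) follows.

For $m<0$, it gives $\Delta=2J+\varpi*J+\Delta_0$, where $\Delta_0(t)=2m^2\int_0^tJ(v)\,dv$. The Laplace transform of $\Delta_0$ is $M\hat\Delta/s$, with $M=2m^2/(\kappa\theta)$. Here $|M|\lesssim m^2/|\kappa|^2$ and $|M'|\lesssim1/|s|$. Since $j\le3$, Lemma 3 gives $|\hat\Delta|\lesssim\sqrt{|s|}$ and $|\hat\Delta'|\lesssim\bar x|\theta|/\varepsilon$ on the whole line $\Re s=1/t$. Inverting on this line and integrating by parts, we obtain
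$$t\,|\Delta_0(t)|\lesssim\Big(1+\frac{\bar xm^2}{\varepsilon}\Big)\int_{\mathbb R}|s|^{-3/2}d\omega\lesssim\sqrt t.$$
This completes the proof of (16), and of Theorem 2. ∎

## V. Application to ON/OFF Bursty Traffic

In the bursty model of [1], packets arrive at rate $\lambda$ in the ON state. The source turns OFF at rate $\alpha$ and ON at rate $\beta$. Every arrival occurs in the ON state, so the arrivals form a renewal process. Theorem 2 therefore applies to any playback law with positive mean and finite third moment.

The parameters follow from a standard martingale argument. Let $\hat B(y)=Ee^{-yB}$. For $0<z<1$, the equation
$$y+\frac{\alpha y}{\beta-y}=\lambda\big(1-z\hat B(y)\big)\tag{20}$$
has roots $y_1\in(0,\beta)$ and $y_2>\beta$, by the intermediate value theorem. During a run, consider
$$z^{\text{packets received}}\;e^{-y_i(\text{buffered playback time})},$$
multiplied by $\beta/(\beta-y_i)$ when the source is OFF. By (20), this is a bounded martingale. Stopping it at the starvation gives
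$$\big(z\hat B(y_i)\big)^x=Ez^L+\frac{y_i}{\beta-y_i}\,E[z^L;\text{OFF at starvation}].\tag{21}$$
With $w_i=\beta/y_i-1$, we obtain
$$Ez^L=\frac{w_1\big(z\hat B(y_1)\big)^x-w_2\big(z\hat B(y_2)\big)^x}{w_1-w_2}.$$
This determines $p_\infty$, and also $EL$ and $\operatorname{Var}L$ when $\rho<1$. For $\rho\le1$, the lack of memory gives $h=xEA+P(\text{OFF at starvation})/\beta$.

As an example, take a setting computed numerically in [1]: $\alpha=\beta=0.2$, $\lambda=2$, and exponential playback of mean 1. In our notation $EA=1$, $\rho=1$ and $\sigma^2=7$. At $z=1$, (20) has the root $y_2=1.4$. Then (21) gives $P(\text{OFF at starvation})=\frac67(1-(5/12)^x)$. Hence, uniformly in $x$ and $j$,
$$P(K\ge j)=2\Phi\Big(-\frac{j\,\big[x+\frac{30}7\big(1-(5/12)^x\big)\big]}{\sqrt{7N}}\Big)+O(N^{-1/2}).$$
For $x=20$ we get $h\approx24.3$. A diffusion that uses the uncorrected level $xEA=20$ overstates the scale of $K$ by about 21%, however long the file is.

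## VI. Conclusion and Discussion

Under (H), one closed formula gives the distribution of the number of starvations to within $C/\sqrt N$, for every threshold and across the three traffic regimes. For Poisson arrivals, the exact distribution is a single ballot sum.

The error in Theorem 2 is absolute, so the theorem does not describe probabilities much smaller than $N^{-1/2}$. We have not computed a numerical value of $C$. Finite buffers and non-renewal arrivals are not covered.

## Appendix

### A. Random Walk Estimates and Proof of Lemma 1

For a fixed level $y\ge0$, let $\tau_y=\inf\{n:W_n>y\}$ and $D_k=y-W_k$, and let $R$ again denote the overshoot. For $w\ge0$, put
$$\pi_k(y,w)=P(\tau_y>k,\ D_k\in[w,w+1]),\qquad G(y,w)=\sum_{k\ge0}\pi_k(y,w).$$
Sums over $w$ run over the nonnegative integers. Conditioning on the position before the last step gives, for $v\ge0$,
$$P(\tau_y=k+1,\,R>v)\le\sum_w\pi_k(y,w)\,P(X>w+v).\tag{22}$$
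For $m<0$, the Dubins–Savage inequality [18] states that
$$P\big(\sup_nW_n\ge y\big)\le\frac1{1+|m|y}.\tag{23}$$

**Lemma 4.** *For any walk with $\operatorname{Var}X=1$ and $E|X|^3\lesssim1$, the following hold.*

(a) $G(y,w)\lesssim\min(1+y,\,1+w,\,1/|m|)$, *and* $E[R;\tau_y<\infty]\lesssim1$.

(b) $G(y,w)\lesssim(1+w)/(1+m^-y)$.

(c) *If $m\ge0$, then* $\sum_ke^{-k/t}P(\tau_y>k)\lesssim(1+y)/\varepsilon$.

(d) $\displaystyle\sum_k(k+1)e^{-k/t}\pi_k(y,w)\lesssim\frac1\varepsilon\cdot\frac{1+y}{1+m^-y}\cdot\frac{1+w}{1+m^+w}$.

(e) $\pi_k(y,w)\lesssim(1+w)\,b_{k+1}$.

**Proof:** Reading a path backwards gives
$$\pi_k(y,w)\le\pi_k^*(w+1,y),\tag{24}$$
where $\pi^*$ refers to the walk with steps $-X$.

(a) The bound $1/|m|$ follows from (8) with $t\to\infty$. By (24), it is enough to prove the other two bounds on $G$ for $m\ge0$.

Choose a constant $a$ with $E[X^2;|X|\le a]\ge1/2$. Define a concave function $\Theta$ with $\Theta(0)=0$, whose derivative is 1 to the left of $w-a$, is 0 to the right of $w+1+a$, and is linear in between. Since $m\ge0$,
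$$\Theta(v)-E\Theta(v-X)\ge c\,\mathbf 1_{[w,w+1]}(v).$$
Sum this along the path up to time $\min(\tau_y,n)$. With $r_n=E[R;\tau_y\le n]<\infty$, we get
$$\sum_{k<n}\pi_k(y,w)\lesssim\min(y,w+1+a)+r_n.$$
For $a'\ge1$, (22) then yields
$$r_n\le a'+C\sum_w(1+w+r_n)\,E(X-w-a')^+\le a'+C+Cr_n/a'.$$
Taking $a'$ large gives $r_n\lesssim1$, and hence the bounds on $G$. These bounds and (22) give $E[R;\tau_y<\infty]\lesssim1$ for either sign of $m$.

(b) This follows from (a) unless $m<0$ and $w+1<y/2$. In that case the walk must first exceed $y/2$. Apply (23), the strong Markov property and (a).

(c) We first show that, for either sign of $m$ and $k\ge1$,
$$P(\tau_y>k)\lesssim(1+y)(m^-+k^{-1/2}).\tag{25}$$
Let $\tau'$ be the exit time of $D$ from $[0,\sqrt k]$. By (a), $E\tau'\lesssim(1+y)\sqrt k$. Wald's identity gives $\sqrt k\,P(D_{\tau'}>\sqrt k)\le y+m^-E\tau'+C$. Since $P(\tau_y>k)\le E\tau'/k+P(D_{\tau'}>\sqrt k)$, (25) follows. For $m>0$, Wald's identity also gives $E\tau_y\lesssim(1+y)/m$. These two bounds prove (c).

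(d) For $m\ge0$, the Markov property bounds the sum by $\sum_le^{-l/t}P(\tau_y>l)\cdot\sup_vG(v,w)$. Apply (a) and (c). For $m<0$, use (24).

(e) Let $k\ge2$. Read backwards from $w+1$, the last $\lfloor k/2\rfloor$ steps form a path that stays nonnegative. By (25) for the steps $-X$, this has probability $O((1+w)(m^++k^{-1/2}))$. Given these steps, the sum of the others must fall in a unit interval. By (7), that has probability $O(k^{-1/2})$. ∎

**Proof of Lemma 1:** Take $\chi(v)=\sum_w(1+w)P(X>w+v)$. Its sum is $O(1)$ because $E|X|^3\lesssim1$. Then (9) follows from (22) and Lemma 4(a),(e).

The bound (10) is trivial for $x=1$. For $x\ge2$ we have $EY\ge4c_1x$. Since $Ee^{-aB}\le e^{-aEB+a^2EB^2/2}$ for $a\ge0$, Chernoff's bound gives
$$P(Y<2c_1x)\le e^{-cx}.\tag{26}$$
If $Y\ge2c_1x$ and $\tau\le k$, then $\max_{i\le k}(W_i-mi)>c_1x$. As $E|W_k-mk|^3\lesssim k^{3/2}$, Doob's inequality completes the proof. ∎

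### B. Proof of Lemma 2

Lemma 4(a) gives $r\lesssim1$. Also $E|X|\ge(EX^2)^2/E|X|^3\ge c$.

Let $m<0$. Then $2|m|h\ge1-p_\infty$, so it suffices to show that $1-p_\infty\gtrsim|m|\bar x$. For $x\ge2$, this follows from (23) and (26). For $x=1$, we have $EX^-\ge E|X|/2$, so $P(X\le-c)\ge c$. Apply (23) after such a first step.

Let $m\ge0$. If $x=1$, then $r\ge EX^+\ge c$. Hence $h\asymp EY+r\asymp x$ for every $x$. This settles the case $m=0$.

For $m>0$, Wald's identity gives $mE\tau=EY+r$. So $h=mEL$ and $E\tau\asymp EL\asymp x/m$. Put
$$U=m(L-EL)=(Y-EY)-(W_\tau-m\tau)+(R-r).$$
We claim that
$$ER^3+E[(1+R)U^2]\lesssim x/m,\qquad ER^2+|E[RU]|\lesssim\min\big(x,\sqrt{x/m}\big).\tag{27}$$

We have $R\le X_\tau$ and $E(1+X_\tau)^3\le E\sum_{k\le\tau}(1+|X_k|)^3\lesssim x/m$. Moreover $U^2\lesssim X_\tau^2+Z_{\tau-1}$, where
$$Z_k=1+(Y-EY)^2+\max_{i\le k}(W_i-mi)^2,\qquad Z_{-1}=0.$$
On $\{\tau>k\}$, the conditional mean of $R$ given $Y,X_1,\dots,X_k$ is $O(1)$, by Lemma 4(a). Therefore
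$$E[(1+R)Z_{\tau-1}]=\sum_{k\ge0}E[(Z_k-Z_{k-1})(1+R);\tau>k]\lesssim EZ_{\tau-1}\lesssim x+E\tau,$$
where the last step is Doob's inequality. This proves the first part of (27).

The bound $\sqrt{x/m}$ in the second part follows by Cauchy–Schwarz. For the bound $x$, combine (22) with Lemma 4. Part (a) gives $ER^2\lesssim x$, and part (d) with $t\to\infty$ gives $E[R\tau]\lesssim x/m$. This proves (27).

By Wald's first and second identities, $U-(R-r)$ has mean 0 and variance $\operatorname{Var}Y+E\tau=EL-(x-1)\operatorname{Var}A$. Since $\nu^2EL=EU^2$, we obtain (11) with
$$\gamma=2E[RU]-\operatorname{Var}R.\tag{28}$$
In particular $|\nu^2-1|\lesssim x/EL\lesssim m$.

Finally, $\nu^2\ge(E\tau-|\gamma|)/EL\ge c-C/\sqrt{EL}$. This bounds $\nu$ from below when $EL$ exceeds a large constant. Otherwise $m\gtrsim1$, and it suffices to show that $\operatorname{Var}L\gtrsim1$. This holds because $L$ is integer valued and each of its atoms is at most $P(X>0)\le1-1/C_0$. ∎

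### C. Proof of Lemma 3

Let $\varrho(s)=E[Re^{-sL};L<\infty]$. By (22), (26) and Lemma 4(b),(d),
$$|\varrho|\lesssim\bar x/x,\qquad |f'|+|\varrho'|\le E[(1+R)Le^{-L/t};L<\infty]\lesssim\bar x/\varepsilon.\tag{29}$$

It suffices to treat $|s|\le s_0$, for a small constant $s_0\le1/2$. Indeed, for $|s|>s_0$ the quantities $|\theta|$, $\zeta$ and $|s|/|\kappa|$ are bounded below. Then (14) is trivial. Also (13) follows from (29), from $|g'(s)|\le|g'(\min(1/t,s_0))|$, and from (13) at that real point. For $|s|\le s_0$ we have $|\theta|\lesssim1$, and $|\theta|\le\sqrt{2s_0}$ if $m\ge0$.

We use the following fact twice. Let $\varphi$ be analytic in $\Re z>0$ and continuous at 0. Then
$$|\varphi'(z)|\le\frac{a}{|m|+\sqrt{\Re z}}\ \text{ for }|z|\le2|s|\quad\Longrightarrow\quad|\varphi(s)-\varphi(0)|\lesssim a\,\frac{|s|}{|\kappa|}.\tag{30}$$
To see this, integrate along the segments from 0 to $s+|s|$ and from $s+|s|$ to $s$. In particular, (29) gives $|\varrho-r|\lesssim\bar x|\theta|$.

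*Step 1: an approximate Wald identity.* Let $\psi(v)=e^{-\theta v}$ for $v\ge0$, and $\psi(v)=1-\theta v$ for $v<0$. Put $d(v)=e^{-s}E\psi(v-X)-\psi(v)$ for $v\ge0$. Telescoping $e^{-sk}\psi(Y-W_k)$ up to time $\tau$ gives
$$f+\theta\varrho=f_0+\mathcal E,\tag{31}$$
where
$$f_0=\big(e^{-s}Ee^{-\theta B}\big)^{x-1},\qquad \mathcal E=\sum_{k\ge0}e^{-s(x-1+k)}E[d(Y-W_k);\tau>k].$$
We claim that
$$|d(v)|\lesssim|\theta|^3e^{-v\Re\theta/2}+E\big[\min(|\theta X|,|\theta X|^2);X>v/2\big],\tag{32}$$
$$|\partial_sd(v)|\lesssim|\theta|e^{-v\Re\theta/4}+\frac{|\theta|}{|\kappa|}\,E[X^2;X>v/2].\tag{33}$$

Put $\mathcal R=\psi(v-X)-e^{-\theta v}(1+\theta X+\theta^2X^2/2)$. Then
$$d(v)=e^{-s}E\mathcal R+e^{-\theta v}\Big[e^{-m\theta-\theta^2/2}\big(1+m\theta+(1+m^2)\theta^2/2\big)-1\Big],$$
and the bracket vanishes to third order at $\theta=0$. There are two cases for $\mathcal R$.

- If $X\le v/2$, Taylor's formula gives $|\mathcal R|\le|\theta X|^3e^{-v\Re\theta/2}$ and $|\partial_\theta\mathcal R|\le|\theta|^2(1+v|\theta|)|X|^3e^{-v\Re\theta/2}$.
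- If $X>v/2$, the bounds $|\psi'|\le|\theta|$ and $|\psi''|\le|\theta|^2$ give $|\mathcal R|\lesssim\min(|\theta X|,|\theta X|^2)+|\theta X|^3e^{-v\Re\theta}$. Each of the two terms whose difference is $\mathcal R$ has $\theta$-derivative $X-v+O(|\theta|X^2+|\theta|^2X^3e^{-v\Re\theta})$, and $X-v$ cancels.

This proves (32). It also proves (33), because $\partial_s=\kappa^{-1}\partial_\theta$ and $|\theta|^2\le2|\kappa|\Re\theta$.

Let $\bar d(v)$ be the right side of (32), which is nonincreasing. Treating inner and outer $s$ separately, we find
$$\sum_w\frac{1+w}{1+m^+w}\,\bar d(w)\lesssim|\theta|.$$
For outer $s$ we also have $\sum_w\bar d(w)\lesssim|\theta|^2$. Lemma 4(a),(b) and (26) now give
$$|\mathcal E|\lesssim|\theta|\,\bar x/x,\qquad\text{and}\qquad|\mathcal E|\lesssim x|\theta|^2\ \text{ for outer }s.\tag{34}$$

Next we show that $|\mathcal E'|\lesssim\bar x|\theta|/\varepsilon$. Differentiation produces a factor $x-1$, which is handled by (34), and a factor $k$, which is handled by Lemma 4(d). For the first term of (33), use Lemma 4(c) if $m\ge0$, and Lemma 4(a) with $\Re\theta\gtrsim\varepsilon$ if $m<0$. For its second term, use Lemma 4(a) and $|\kappa|\gtrsim\varepsilon$.

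Differentiating (31), we conclude that
$$f'=f_0'-r/\kappa+O(\bar x|\theta|/\varepsilon).\tag{35}$$

*Step 2: comparison with $g_1=e^{-h_1\vartheta}$.* For $m\le0$ we have $\vartheta=\theta$. For $m>0$,
$$(\vartheta-\theta)\big(m+\nu^2(\vartheta+\theta)/2\big)=(1-\nu^2)\theta^2/2,$$
and the second factor has modulus at least $m$. With Lemma 2 and $\vartheta'=1/(m+\nu^2\vartheta)$, this gives
$$\vartheta-\theta=O(|\theta|^2),\qquad \vartheta-\theta=\frac{(1-\nu^2)\theta^2}{2m}+O\Big(\frac{|\theta|^3}m\Big),\qquad\kappa\vartheta'=1+O(|\theta|).\tag{36}$$

The function $\phi=e^{-s}Ee^{-\theta B}$ satisfies
$$\phi=e^{-\theta EA}+O(|\theta|^2),\qquad\partial_\theta\phi=-\phi\,EA+O(|\theta|),\qquad|\phi|\le e^{-c\Re\theta}.$$
The last bound holds because (H) implies $P(B\ge c)\ge c$. Hence $|f_0|+|g_1|\lesssim e^{-cx\Re\theta}$. We claim that
$$|f_0-g_1|\lesssim|\theta|\,e^{-cx\Re\theta}.\tag{37}$$

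For outer $s$, the difference is $O((|\theta|+x|\theta|^2)e^{-cx\Re\theta})$, which suffices. For inner $s$, we have $\ln\phi=-\theta EA-\theta^2\operatorname{Var}A/2+O(|\theta|^3)$. Together with (11) and (36), this gives
$$\ln f_0-\ln g_1=r\theta-\gamma\theta^2/2+O(\delta),\qquad\delta=x|\theta|^3/m.\tag{38}$$
Since $|\gamma|\lesssim\sqrt{x/m}$, the right side is $O(|\theta|(1+x\Re\theta))$. So (37) holds in this case too.

Because $\Re\theta\ge2m^-$, we have $xe^{-cx\Re\theta}\lesssim\bar x$ and $|g_1-1|\lesssim\min(1,x|\theta|)\lesssim\bar x|\theta|$. Therefore
$$\kappa(f_0'-g_1')=-(x-1)EA\,f_0+h_1g_1+O(\bar x|\theta|)=r+O(\bar x|\theta|).$$
Combining this with (29), (31), (34), (35) and (37), we obtain
$$|f-g_1|\lesssim|\theta|\,\bar x/x,\qquad|f'-g_1'|\lesssim\bar x|\theta|/\varepsilon.\tag{39}$$

*Step 3: from $g_1$ to $g$.* The two functions coincide if $m\ge0$. Let $m<0$ and let $s\downarrow0$, so that $\theta\to2|m|$. By (39),
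$$|p_\infty-e^{-2|m|h_1}|\lesssim\frac{|m|}{1+|m|x}.$$
By (31) and (34), both $p_\infty$ and $e^{-\theta h_1}$ equal $e^{-\theta(x-1)EA}-r\theta+O(x\theta^2)$. So the same difference is also $O(xm^2)$.

The modulus of this difference is $2|m|\int_Ie^{-2|m|v}dv$. The mean of $v$ over $I$, under the weight $e^{-2|m|v}$, is at most $h_1+1/(2|m|)$. The integral in (15) is therefore $O(\min(1,|m|x))$, which proves (15).

For general $s$, since $\Re\theta\ge2|m|$, (15) gives
$$|g-g_1|\le|\theta|\int_Ie^{-2|m|v}dv\lesssim|\theta|,\qquad|\kappa|\,|g'-g_1'|\le\int_I(1+v|\theta|)e^{-2|m|v}dv\lesssim\bar x|\theta|.$$
Thus, for every $m$, (13) holds and $|f-g|\lesssim|\theta|$.

*Step 4: proof of (14).* Apply (30) to $f-g$, using (13) and $f(0)=g(0)$. This gives $|f-g|\lesssim\bar x|\theta||s|/|\kappa|$. Together with $|f-g|\lesssim|\theta|$, it proves (14) for outer $s$. When $m<0$ and $|s|\le m^2$, we use here that $\bar x|\theta|\lesssim1$.

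Let $s$ be inner. If $x|\theta|^2>m$, then $\zeta\gtrsim1$, and $|f-g|\lesssim|\theta|$ suffices. Assume that $x|\theta|^2\le m$. Then $\delta\lesssim|\theta|\zeta$, so it is enough to show that $|f-g|\lesssim\delta$.

Repeat the telescoping of Step 1 with $\psi(v)=1-\theta v+\theta^2v^2/2$ for $v<0$. Now $\psi''$ is $|\theta|^3$-Lipschitz, so the new $d$ is $O(|\theta|^3)$ uniformly. Since $E\tau\lesssim x/m$,
$$E\big[e^{-sL}(1+\theta R+\theta^2R^2/2)\big]=f_0+O(\delta).\tag{40}$$
We have $s/m=\theta+\theta^2/(2m)=O(|\theta|)$. Taylor's formula gives
$$e^{-sL}=e^{-sEL}+O(|\theta U|),\qquad e^{-sL}=e^{-sEL}(1-sU/m)+O(|\theta U|^2).$$
By (27) and Cauchy–Schwarz, $|f-e^{-sEL}|\lesssim|\theta|\sqrt{x/m}$, and
$$E[(R-r)e^{-sL}]=-\theta f\,E[RU]+O(|\theta|^2x/m),\qquad E[(R^2-ER^2)e^{-sL}]=O(|\theta|x/m).$$
In view of (28), (40) becomes
$$fQ=f_0+O(\delta),\qquad Q=1+r\theta+(r^2-\gamma)\theta^2/2.$$

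In the present range, $\delta\le|\theta|$ and $|\gamma\theta^2|\lesssim\min(|\theta|,x|\theta|^2)$. Exponentiating (38) therefore gives $f_0=gQ+O(\delta)$, with the same $Q$. Finally $Q=1+O(|\theta|)$, so $|Q|\ge1/2$ when $s_0$ is small. Hence $|f-g|\lesssim\delta$. ∎
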